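# A mesh-independent convergence property of primal-dual methods for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard primal-dual interior point method on the obstacle problem for the Laplacian, discretized by finite differences on a uniform grid in $d$ dimensions. We assume that the discretization converges, that the boundary values lie strictly above the obstacle, that the load is Lipschitz continuous and positive on the contact set, and that the free boundary has no singular point. We prove that the central trajectory is then Lipschitz continuous in logarithmic coordinates, uniformly in the mesh size. As a consequence, the long-step method converges at a linear rate independent of the mesh. So does the full-step method, if it starts near the trajectory and the barrier parameter is reduced by a fixed factor close enough to one. Accuracy $\varepsilon$ in the maximum norm can be reached from an explicit starting point in $\bar C+C\log(1/\varepsilon)$ Newton steps, where $C$ depends only on $d$ and $\bar C$ does not depend on the mesh. We also show that a method confined to a fixed neighborhood of the trajectory has no uniform superlinear rate, and that the uniform linear rate can fail when the free boundary is singular.

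**Key words.** interior point methods, primal-dual methods, obstacle problem, mesh independence, free boundary

## 1 Introduction

Our subject is the family of quadratic programs

$$\min\ \tfrac12x^\top Mx+q^\top x,\qquad x\ge 0,\tag{1.1}$$

obtained by discretizing, with mesh size $h$, the obstacle problem

$$u\ge0,\quad f-\Delta u\ge 0,\quad u\,(f-\Delta u)=0\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=g\ \text{ on }\partial\Omega .\tag{1.2}$$

Here $-M$ is the discrete Laplacian, and the number $n$ of variables is of order $h^{-d}$. Write $w=(x,z)$, let $e$ be the vector of ones, and take products of vectors componentwise. For $\mu>0$ the system

$$z=Mx+q,\qquad xz=\mu e$$

has a unique positive solution $w^\mu=(x^\mu,z^\mu)$. These points form the *central trajectory*, which ends at the primal-dual solution $w^*$ of (1.1).

Given $w_k>0$ and a target $\mu_{k+1}$, a primal-dual method computes the Newton iterate $w_k^+$ from

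$$z_k^+=Mx_k^++q,\qquad z_kx_k^++x_kz_k^+=x_kz_k+\mu_{k+1}e,\tag{1.3}$$

and moves to

$$w_{k+1}=w_k+\alpha_k(w_k^+-w_k).\tag{1.4}$$

Under the *fraction to the boundary* rule with parameter $\tau_k\in(0,1)$, the step length $\alpha_k$ is the largest number in $(0,1]$ for which

$$w_{k+1}\ge(1-\tau_k)w_k.\tag{1.5}$$

Armand and Benoist [2] analysed this scheme near a nondegenerate solution of a nonlinear program. For a prescribed sequence $\{\mu_k\}$, linear or superlinear of order less than two, they proved that unit steps are eventually taken and that the iterates follow the trajectory. Their radius of convergence is smaller than the strict complementarity margin $\min_i(x_i^*+z_i^*)$. For (1.1) this margin is $O(h^2)$, because $x^*=O(h^2)$ at every node adjacent to a contact node. The local theory therefore degenerates as the grid is refined. So do the classical complexity bounds, which grow like $\sqrt n$ or $n$ [18].

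This paper determines what remains true uniformly in $h$. The margin is replaced by a property of the continuous problem, the regularity of its free boundary. Under the assumptions of Section 2 we prove that

$$0\le \mu\,\frac{dx^\mu}{d\mu}\le K\,x^\mu\tag{1.6}$$

at every node, with $K$ independent of $h$ and $\mu$. For small $h$ and $\mu$, the constant depends only on $d$. Mesh-independent linear convergence of (1.3)–(1.4) follows, with the usual logarithmic barrier and the usual Newton system. Strict complementarity of the discrete problems is not required. In the other direction, we show that iterates which stay in a fixed neighborhood of the trajectory cannot enter the superlinear phase of [2] before $\mu$ is of order $h^2$.

Interior point methods in function space have been analysed for bounds on a control variable by Weiser [17] and by Ulbrich and Ulbrich [15]. There the multiplier is a bounded operator of the control in the maximum norm. In (1.2) the multiplier contains two derivatives of the unknown, and this bound is lost. The best iteration bound we know for a logarithmic barrier method on (1.1) is that of Vladu [16]. It is $O(n^{1/3})$ up to logarithmic factors and holds for every symmetric M-matrix. Proposition 7.3 shows that the M-matrix property alone cannot give a smaller exponent for the methods considered here. For the primal-dual active set method, the growth of the iteration count under refinement is studied in [12]. Multigrid methods [10], graph algorithms [6] and the proximal Galerkin method [9] solve obstacle problems efficiently by other means, and their analyses do not concern the iteration (1.3)–(1.4).

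The proof of (1.6) rests on the fact that difference quotients of $x^\mu$ are, up to a small error, supersolutions of the reduced Newton operator. Near a regular point, $d+1$ of them are almost nonnegative, and the sum of their logarithms gives an upper bound for $\mu\,dx^\mu/d\mu$. Two ingredients are borrowed. The auxiliary function of Lemma 4.2 adapts the directional monotonicity argument of free boundary theory [13, Chapter 4]. Strict supersolutions of the kind built in Lemma 4.3 are classical in the study of Hardy inequalities [1].

Section 2 states the assumptions and the main results, and Section 3 collects facts about the discrete Laplacian. The supersolutions are constructed in Section 4 and used in Section 5 to prove (1.6). Section 6 treats the rate of convergence. Lower bounds are given in Section 7.

## 2 Notation, assumptions and main results

Products, quotients, logarithms and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm of $\mathbb R^d$, and $e_1,\dots,e_d$ for the canonical basis.

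The set $\Omega$ is open and bounded, and $h$ ranges over a subset of $(0,1]$ that accumulates at zero. A *node* is a point of $h\mathbb Z^d$, and $p'\sim p$ means that the nodes $p$ and $p'$ are at distance $h$. Let $\Omega_h=\Omega\cap h\mathbb Z^d$ and

$$\Delta_h\varphi(p)=h^{-2}\sum_{p'\sim p}\big(\varphi(p')-\varphi(p)\big).$$

Vectors of $\mathbb R^n$ are functions on $\Omega_h$. The data of (1.1) are defined by

$$Mx+q=f_h-\Delta_hx,$$

where $x$ takes prescribed values $g_h$ at the exterior nodes adjacent to $\Omega_h$. Thus $M$ is $-\Delta_h$ with zero exterior values.

**Assumption 2.1** The functions $f_h$ are $L$-Lipschitz on $\bar\Omega$, satisfy $|f_h|\le F$, and converge uniformly to $f$. The values of $g$ and $g_h$ lie in $[g_0,g_1]$. The constants $L,F,g_0,g_1$ are positive and independent of $h$. The solution $u$ of (1.2) is continuous on $\bar\Omega$, and $\max_{\Omega_h}|x^*-u|\to0$ as $h\to0$.

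No rate is required in the last condition. It is the usual convergence of a monotone scheme [3]. An obstacle $\psi\in C^{2,1}(\mathbb R^d)$ reduces to the zero obstacle by subtracting $\Delta_h\psi$ from the load. The contact set $\Lambda=\{u=0\}$ is a compact subset of $\Omega$.

**Assumption 2.2** The load $f$ is positive on $\Lambda$.

**Assumption 2.3** Every $p_0\in\partial\Lambda$ is a regular point, that is,

$$\liminf_{r\to0}\ \min_{|\nu|=1}\ r^{-2}\max_{\|p-p_0\|\le r}\Big|u(p)-\tfrac12f(p_0)\big(\nu^\top(p-p_0)\big)_+^2\Big|=0 .$$

This is the standard notion of regularity [5], and it holds generically in low dimensions. For example, take a constant positive load on a ball, boundary values $g+t$, and $d\le4$. Then there is no singular point for almost every $t\ge0$ [7].

The three assumptions are in force everywhere except in Propositions 7.2 and 7.3. The letters $C$ and $c$ denote positive constants that depend only on $d$. Barred constants may also depend on the data and on the parameters of the method, but never on $h$ or $\mu$. We set

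$$\ell=h+\sqrt\mu .$$

**Theorem 2.4** *There exist $K\ge1$, depending only on $d$, and positive constants $h^*,\mu^*,\bar K,\bar C$, depending on the data, such that the following holds for all $h\le h^*$. If $\mu\le\mu^*$, then (1.6) is satisfied and*

$$\|x^\mu-x^*\|\le \bar C\sqrt\mu\;\ell\log(1/\ell).\tag{2.1}$$

*With $\bar K$ in place of $K$, (1.6) is satisfied for all $\mu>0$.*

A pair $w\ge0$ is *feasible* if $z=Mx+q$. For $\beta\in(0,1)$ we use the symmetric neighborhood (see [8])

$$\mathcal N_\beta=\{w\text{ feasible}:\ \beta\operatorname{gap}(w)\le xz\le\operatorname{gap}(w)/\beta\},\qquad \operatorname{gap}(w)=x^\top z/n .$$

For positive pairs we put $\operatorname{dist}(w,w')=\|\log w-\log w'\|$. A method stops if the gap vanishes.

**Theorem 2.5** *Let $h\le h^*$, and let $\{w_k\}$ be generated by (1.3)–(1.4).*

*(i) There exist $\delta^*>0$ and $\gamma^*\in(0,1)$, depending only on $d$, with the following property. Suppose that*

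$$0<\mu_0\le\mu^*/16,\qquad \gamma^*\mu_k\le\mu_{k+1}\le\mu_k,\qquad \operatorname{dist}(w_0,w^{\mu_0})\le\delta^*,$$

*and that $\alpha_k$ is given by (1.5) with $\tau_k\ge\frac12$. Then, for all $k\ge0$,*

$$\alpha_k=1,\qquad \operatorname{dist}(w_k,w^{\mu_k})\le\delta^*,\qquad x^*\le x_{k+1}\le x^{2\mu_{k+1}} .$$

*If $\delta^*$ and $\gamma^*$ are allowed to depend on the data, the upper bound on $\mu_0$ can be dropped.*

*(ii) Let $\beta,\sigma\in(0,1)$, $w_0\in\mathcal N_\beta$ and $\mu_{k+1}=\sigma\operatorname{gap}(w_k)$. Let $\alpha_k\in[0,1]$ minimize $\operatorname{gap}(w_{k+1})$ subject to $w_{k+1}\in\mathcal N_\beta$. Then*

$$\operatorname{gap}(w_{k+1})\le\bar\gamma\operatorname{gap}(w_k)\quad\text{for all }k\ge0,\tag{2.2}$$

*with $\bar\gamma<1$ independent of $h$. Once the gap is below a threshold independent of $h$, the factor depends only on $d$, $\beta$ and $\sigma$.*

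*(iii) In the setting of (ii), let $\alpha_k$ be given instead by (1.5) alone, with $\tau_k=\tau$. There exists $\bar\tau>0$, independent of $h$, such that for every $\tau\le\bar\tau$ the iterates stay in $\mathcal N_\beta$ and satisfy (2.2) with some $\bar\gamma<1$ independent of $h$.*

**Corollary 2.6** *Let $h\le h^*$ and $\varepsilon\in(0,1)$. From $z_0=Fe$ and $x_0=M^{-1}(z_0-q)$, a feasible point with $\|x-x^*\|\le\varepsilon$ can be reached in at most $\bar C+C\log(1/\varepsilon)$ steps of the form (1.3)–(1.4).*

## 3 Preliminary results

The *boundary* of a set $G$ of nodes consists of the nodes outside $G$ that have a neighbor in $G$. The discrete maximum principle reads as follows.

**Lemma 3.1** *Let $G$ be finite and $D\ge0$. If $-\Delta_h\varphi+D\varphi\ge0$ on $G$ and $\varphi\ge0$ on the boundary of $G$, then $\varphi\ge0$ on $G$.*

Let $T=M^{-1}e$. Comparison with a paraboloid gives $0\le T\le T_0:=(1+\operatorname{diam}\Omega)^2/(2d)$.

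**Lemma 3.2** *If $w$ and $w'$ are feasible, $w'>0$ and $xz\le x'z'$, then $x\le x'$. Moreover,*

$$x^*\le x^\mu\le x^*+(1+T_0)\sqrt\mu,\qquad x^\mu\ge\min\{g_0,\mu/F\}.\tag{3.1}$$

**Proof.** On $G=\{x>x'\}$ we have $z<z'$, that is, $M(x'-x)>0$. Lemma 3.1 shows that $G$ is empty.

Since $Me\ge0$, the point $x^*+\sqrt\mu\,(e+T)$ defines a feasible pair whose products are at least $\mu$. The first two inequalities of (3.1) follow by comparison. If the minimum of $x^\mu$ is less than $g_0$, then $\Delta_hx^\mu\ge0$ at a minimizing node, so $z^\mu\le F$ there. This gives the last inequality. □

The trajectory is smooth by the implicit function theorem. Define

$$v=\mu\,\frac{dx^\mu}{d\mu},\qquad \mathcal L=-\Delta_h+\frac{z^\mu}{x^\mu},$$

and extend $v$ by zero outside $\Omega_h$. Differentiating $x^\mu z^\mu=\mu e$ gives

$$\mathcal Lv=z^\mu\quad\text{on }\Omega_h .\tag{3.2}$$

In particular $v\ge0$, which is the first half of (1.6).

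We also need a gradient estimate. Its proof is in Appendix A.

**Lemma 3.3** *There exists $\kappa$, depending only on $d$, with the following property. Let $p$ be a node and $R\ge\kappa h$. Suppose that $|\varphi|\le a$ and $|\Delta_h\varphi|\le b$ at the nodes within distance $R$ of $p$. Then*

$$|\varphi(p')-\varphi(p)|\le Ch\,(a/R+bR)\quad\text{for }p'\sim p .$$

*If $\varphi\ge0$ at those nodes, the conclusion holds with $\varphi(p)$ in place of $a$.*

## 4 Technical lemmas

In this section we fix $p_0\in\Lambda$ and write $(x,z)$ for $w^\mu$. Dividing the data, $x$, $z$ and $v$ by $f(p_0)$, and $\mu$ by $f(p_0)^2$, preserves the equations and the ratio $v/x$. We may therefore assume that $f(p_0)=1$.

Let $Q_s$ be the set of nodes with $\|p-p_0\|\le s$. Let $\eta\in(0,\frac14)$ be a small number. It will be subject to finitely many upper bounds, each depending only on $d$. The constants $C$ and $c$ below do not depend on $\eta$.

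Choose $r>0$ and a vector $\nu$ such that $rL\le\eta$, the closed cube of half-side $8r$ about $p_0$ lies in $\Omega$, and $|u-U|\le\eta^2r^2/2$ on this cube, where

$$U=\tfrac12t_+^2,\qquad t(p)=\nu^\top(p-p_0).$$

If $p_0\in\partial\Lambda$, Assumption 2.3 allows this with $|\nu|=1$. If $p_0$ is interior to $\Lambda$, we take $\nu=0$.

All statements of this section hold for $\ell$ below a threshold that depends on $p_0$, $r$, $\eta$ and the data. In particular $\ell/r$ is as small as needed. By Assumption 2.1 and (3.1),

$$|x-U|\le\eta^2r^2,\qquad \tfrac12\le f_h\le2\qquad\text{on }Q_{8r}.\tag{4.1}$$

We next choose $d+1$ lattice directions. If $|\nu|=1$, one of the vectors $a_0=\pm2d\,e_j$ satisfies $\nu^\top a_0\ge2$. If $\nu=0$, take $a_0=2d\,e_1$. Put $a_i=a_0+e_i$ for $1\le i\le d$, so that $\nu^\top a_i\ge1$ when $|\nu|=1$. Define

$$W_i(p)=\frac{x(p+ha_i)-x(p)}h\quad(0\le i\le d),\qquad \lambda=3\sqrt d\,r .$$

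**Lemma 4.1** *We have $\mu\le Cx$ on $Q_{7r}$. If $p\in Q_{5r}$, and $p'=p$ or $p'\sim p$, then*

$$\sqrt{x(p')}+|W_i(p')|\le C\big(\sqrt{x(p)}+h\big).\tag{4.2}$$

*Moreover, on $Q_{5r}$,*

$$\lambda W_i-x\ge-C\eta r^2,\qquad \mathcal LW_i\ge-C\eta/r .\tag{4.3}$$

**Proof.** Let $p\in Q_{7r}$. By (4.1), $x(p)\le Cr^2$. If $A=A(d)$ is large enough, the minimum of $x+A|\cdot-p|^2$ over $Q_{8r}$ is therefore attained at a node $\tilde p$ with $|\tilde p-p|\le r/2$. At this node $\Delta_hx\ge-2dA$, so $z(\tilde p)\le2+2dA$. Hence

$$x(p)\ge x(\tilde p)\ge\mu/(2+2dA).$$

This proves the first assertion. It also shows that $z$ and $|\Delta_hx|=|f_h-z|$ are at most $C$ on $Q_{7r}$.

For $p\in Q_{6r}$, apply the second part of Lemma 3.3 to $x$ with $R=\kappa h+c\sqrt{x(p)}$, where $c$ is so small that $R\le r$. We obtain

$$|x(p')-x(p)|\le Ch\big(\sqrt{x(p)}+h\big)\quad\text{for }p'\sim p.$$

Thus $\sqrt{x+h^2}$ changes by at most $Ch$ along an edge. Summing along a path of at most $2d+2$ edges gives (4.2).

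Since $0\le\Delta_hU\le1$, the first part of Lemma 3.3 applies to $x-U$ with $R=\eta r$. It shows that $x-U$ changes by at most $Ch\eta r$ along an edge of $Q_{6r}$. By convexity, $U(p+ha_i)-U(p)\ge h\,t_+(p)$. Therefore $W_i\ge t_+-C\eta r$ on $Q_{5r}$. On this set $U\le\lambda t_+$, and the first inequality of (4.3) follows from (4.1).

Finally, the convexity of $s\mapsto\mu/s$ gives

$$z(p+ha_i)-z(p)\ge-\frac{z(p)}{x(p)}\,hW_i(p).$$

Subtract the equations $-\Delta_hx=z-f_h$ at $p+ha_i$ and at $p$. This yields $\mathcal LW_i\ge-L|a_i|\ge-C\eta/r$. □

The first supersolution serves to localize the estimates. For $p\in Q_{3r}$, let $G_p$ be the set of nodes $p'$ with $\|p'-p\|<r$, and let

$$P_p=4\mu-x+\frac{|\cdot-p|^2}{16d}.$$

**Lemma 4.2** *Let $p\in Q_{3r}$ and $0\le i\le d$. Then $\mathcal LP_p\ge\frac18$ on $Q_{5r}$. The function $H=\lambda W_i+P_p$ satisfies $\mathcal LH\ge0$ on $G_p$, and $H\ge r^2/(32d)$ on the boundary of $G_p$. Consequently,*

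$$W_i+2\ell\ \ge\ \ell+x/\lambda\quad\text{on }Q_{3r}.\tag{4.4}$$

**Proof.** We have $\mathcal Lx=2z-f_h$, and $\mathcal L$ maps the constant $\mu$ to $z^2$. Hence

$$\mathcal LP_p\ge4z^2-2z+f_h-\tfrac18\ge-\tfrac14+\tfrac12-\tfrac18=\tfrac18 .$$

The set $G_p$ and its boundary lie in $Q_{5r}$, and $|\cdot-p|\ge r$ on that boundary. For small $\eta$, both properties of $H$ now follow from (4.3).

Lemma 3.1 gives $H(p)\ge0$, that is, $\lambda W_i(p)\ge x(p)-4\mu$. Since $4\mu\le4\ell^2\le\lambda\ell$, we obtain (4.4). □

The second supersolution absorbs the right-hand side of (3.2). By (4.4), the function

$$B=\sum_{i=0}^d\Big(2+\log\frac{W_i+2\ell}{\ell}\Big)$$

is defined on $Q_{3r}$, and each logarithm is nonnegative.

**Lemma 4.3** *On $Q_{2r}$ we have $\ell\sqrt\mu\;\mathcal LB\ge cz$.*

**Proof.** For positive numbers $s$ and $s'$, Taylor's formula gives

$$\log s-\log s'\ge\frac{s-s'}{s}+\frac{(s-s')^2}{2\max\{s,s'\}^2}.$$

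We apply this to the values of $W_i+2\ell$ at $p$ and at its neighbors. By (4.2),

$$-\Delta_h\log(W_i+2\ell)\ge\frac{-\Delta_hW_i}{W_i+2\ell}+\frac{c\,E_i}{x+\ell^2},\qquad E_i(p)=h^{-2}\sum_{p'\sim p}\big(W_i(p')-W_i(p)\big)^2 .$$

From (4.4) we have $W_i+2\ell\ge(x+\ell^2)/\lambda$. Together with (4.3), this gives

$$\frac{-\Delta_hW_i}{W_i+2\ell}\ge-\frac zx\,\frac{W_i}{W_i+2\ell}-\frac{C\eta}{r(W_i+2\ell)}\ge-\frac zx-\frac{C\eta}{x+\ell^2}.$$

Each summand of $B$ is at least 2, so

$$\mathcal LB\ge\frac zx+\frac{c\sum_iE_i-C\eta}{x+\ell^2}.\tag{4.5}$$

The directions were chosen so that, for $1\le i\le d$,

$$\big[W_0(p+he_i)-W_0(p)\big]+\big[W_i(p-he_i)-W_i(p)\big]=\frac{2x(p)-x(p+he_i)-x(p-he_i)}{h}.$$

Indeed, the values of $x$ at $p+ha_0$ and $p+ha_i$ cancel. Summing over $i$ and using the Cauchy–Schwarz inequality, we get

$$\sum_{i=0}^dE_i\ge\frac{(\Delta_hx)^2}{2d}=\frac{(f_h-z)^2}{2d}.$$

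At each node, either $z\ge\frac14$ or $f_h-z\ge\frac14$. Hence $z/2+c\sum_iE_i$ is bounded below by a positive constant depending only on $d$. For small $\eta$, (4.5) yields

$$\mathcal LB\ge\frac{z}{2x}+\frac{c}{x+\ell^2}=\frac{z^2}{2\mu}+\frac c{x+\ell^2}.$$

If $x\ge\ell^2$, the last term is at least $cz/(2\mu)$, and $\mu\le\ell\sqrt\mu$. If $x<\ell^2$, the sum is at least

$$\frac{z^2}{2\mu}+\frac c{2\ell^2}\ge\frac{\sqrt c\,z}{\ell\sqrt\mu}.$$

The lemma follows in both cases. □

**Corollary 4.4** *On $Q_r$,*

$$v\le C\ell\sqrt\mu\,\log\Big(2+\frac{\sqrt x}{\ell}\Big)+C\,\frac{\|v\|}{r}\,(\sqrt x+\ell).\tag{4.6}$$

**Proof.** Let $p\in Q_r$ and $H=\lambda W_0+P_p$. By (3.2) and the last two lemmas, Lemma 3.1 applies on $G_p$ to the function

$$C\ell\sqrt\mu\,B+32d\,r^{-2}\|v\|\,H-v .$$

This function is therefore nonnegative at $p$. By (4.2), we have $B(p)\le C\log(2+\sqrt{x(p)}/\ell)$ and $H(p)\le Cr(\sqrt{x(p)}+\ell)$. □

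## 5 Bounds on the central trajectory

**Proof of Theorem 2.4.** We again write $(x,z)$ for $w^\mu$. Cover $\Lambda$ by finitely many open cubes with centers $p_j\in\Lambda$ and half-sides $r_j/2$, where $r_j$ is the radius of Section 4. Let $O$ be their union. For every sufficiently small $\theta\in(0,1)$ we have $u\ge2\theta$ on $\bar\Omega\setminus O$. Then $x\ge x^*\ge\theta$ outside $O$, provided $h$ is small.

We first bound $\|v\|$. The finitely many normalizations of Section 4 change all quantities by bounded factors. For small $\ell$, (4.6) therefore gives

$$v\le\bar C\ell\sqrt\mu\log(1/\ell)+\bar C(\sqrt\theta+\ell)\|v\|\quad\text{on }\{x<\theta\},$$

with $\bar C$ independent of $\theta$. Fix $\theta$, and then restrict $\ell$, so that $\bar C(\sqrt\theta+\ell)\le\frac12$. On $\{x\ge\theta\}$, equation (3.2) gives $-\Delta_hv\le\mu/\theta$. Lemma 3.1 on this set yields

$$\|v\|\le\bar C\ell\sqrt\mu\log(1/\ell)+\tfrac12\|v\|+T_0\mu/\theta .$$

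After enlarging $\bar C$, we obtain

$$\|v\|\le\bar C\sqrt\mu\;\ell\log(1/\ell).\tag{5.1}$$

The function $\ell\log(1/\ell)$ is increasing near zero, so integrating (5.1) against $d\mu/\mu$ proves (2.1).

By (5.1), for small $\ell$ we have $\|v\|\le\theta$ and $\|v\|\le r_j\sqrt\mu$ for every $j$. The first inequality gives $v\le x$ outside $O$. The second is unaffected by normalization.

Consider now one of the cubes, in the units of Section 4. Since $\log(2+s)\le1+s$ and $\mu\le Cx$, inequality (4.6) becomes

$$v\le C\sqrt\mu\,(\sqrt x+\ell)\le C(x+h\sqrt\mu)\quad\text{on }Q_r .\tag{5.2}$$

Let $p\in Q_{r/2}$. If $x(p)\ge h\sqrt\mu$, then (5.2) gives $v(p)\le Cx(p)$.

Suppose instead that $x(p)<h\sqrt\mu$. Then $\mu\le Cx(p)$ implies $\sqrt\mu\le Ch$ and $x(p)\le Ch^2$. By (4.2) and the first inequality of (5.2), we have $v\le Ch\sqrt\mu$ at the neighbors of $p$. Dividing (3.2) by $z(p)=\mu/x(p)$, we find

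$$\frac{v(p)}{x(p)}=1+\frac{x(p)}{\mu}\,\Delta_hv(p)\le1+\frac{Cx(p)}{h\sqrt\mu}\le1+C .$$

This proves (1.6) for small $\ell$, with $K$ depending only on $d$. We choose $h^*$ and $\mu^*$ accordingly.

It remains to treat $\mu\ge\mu^*$. Since $q\le f_h\le F$,

$$(M+z/x)(x+FT)\ge2z-q+Fe\ge2z .$$

Hence $v\le(x+FT_0)/2$. As $x\ge\min\{g_0,\mu^*/F\}$ by (3.1), we get $v\le\bar Kx$ for some $\bar K\ge K$. □

## 6 Rate of convergence analysis

In the next two lemmas, $K\ge1$ is any constant for which (1.6) holds on an interval $J=(0,\hat\mu]$ or $J=(0,\infty)$. Both cases of Theorem 2.4 are thus covered. Integrating (1.6) and using $z^\mu=\mu/x^\mu$ gives

$$\operatorname{dist}(w^\mu,w^{\mu'})\le K\,|\log(\mu/\mu')|\quad\text{for }\mu,\mu'\in J.\tag{6.1}$$

The first lemma bounds the inverse of the Newton matrix, uniformly in $h$.

**Lemma 6.1** *Let $A\ge1$, $4A^2\mu\in J$ and $\operatorname{dist}(w,w^\mu)\le\log A$. If $\dot z=M\dot x$ and $z\dot x+x\dot z=\rho$, then*

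$$\|\dot w/w\|\le\Gamma(A)\,\|\rho\|/\mu,\qquad\text{where }\ \Gamma(A)=A^2\big(1+(4A^2)^K\big).$$

**Proof.** Let $V=x^{4A^2\mu}-x^\mu$ and $s=x^{4A^2\mu}/x^\mu$, so that $1\le s\le(4A^2)^K$. Since $z/x\ge A^{-2}z^\mu/x^\mu$,

$$(M+z/x)V\ge z^\mu\Big(\frac{4A^2}{s}-1+\frac{s-1}{A^2}\Big)\ge2z^\mu .$$

On the other hand, $(M+z/x)\dot x=\rho/x$ and $|\rho/x|\le Az^\mu\|\rho\|/\mu$. Lemma 3.1 gives

$$|\dot x|\le\frac{A\|\rho\|}{2\mu}\,V\le A^2(4A^2)^K\,\frac{\|\rho\|}{\mu}\,x .$$

The bound on $\dot z$ follows from $\dot z/z=\rho/(xz)-\dot x/x$ and $xz\ge\mu/A^2$. □

**Lemma 6.2** *Let $\beta\in(0,1)$, $A=\beta^{-K-1}$ and $4A^2\mu\in J$. Let $w$ be feasible with $\beta\mu\le xz\le\mu/\beta$. Then $\operatorname{dist}(w,w^\mu)\le\log A$. For every target in $[0,\mu]$, the Newton direction $\dot w=w^+-w$ satisfies*

$$\|\dot w/w\|\le\Gamma(A)/\beta,\qquad \|\dot x\dot z\|\le E\mu,\qquad\text{where }\ E=\Gamma(A)^2/\beta^3 .$$

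**Proof.** Lemma 3.2 gives $x^{\beta\mu}\le x\le x^{\mu/\beta}$. By (6.1), $\beta^K\le x/x^\mu\le\beta^{-K}$, and the bound on the distance follows. Now apply Lemma 6.1 with $\|\rho\|\le\mu/\beta$. □

**Proof of Theorem 2.5.** *(i)* Let $\Gamma=\Gamma(2)$, $\delta^*=1/(64\Gamma)$ and $\gamma^*=\exp(-\delta^*/K)$. Assume that $\operatorname{dist}(w_k,w^{\mu_k})\le\delta^*$, and write $\hat w=w^{\mu_{k+1}}$. By (6.1),

$$s:=\operatorname{dist}(w_k,\hat w)\le2\delta^*.$$

From (1.3) we have $z_k^+-\hat z=M(x_k^+-\hat x)$ and

$$z_k(x_k^+-\hat x)+x_k(z_k^+-\hat z)=(x_k-\hat x)(z_k-\hat z).$$

The right-hand side has norm at most $4s^2\mu_{k+1}$. Lemma 6.1 with $A=2$ gives

$$\|w_k^+/\hat w-1\|\le8\Gamma s^2\le\delta^*/2 .$$

Thus $w_k^+>0$ and $\operatorname{dist}(w_k^+,\hat w)\le\delta^*$. Moreover $\operatorname{dist}(w_k^+,w_k)\le3\delta^*<\log2$, so (1.5) accepts $\alpha_k=1$. This completes the induction.

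The pair $w_{k+1}$ is feasible and its products are at most $2\mu_{k+1}$. Lemma 3.2 gives the bounds on $x_{k+1}$. For the last assertion, use $\bar K$ in place of $K$.

*(ii)* Let $w\in\mathcal N_\beta$ and $\mu=\operatorname{gap}(w)>0$. Take $A$ and $E$ from Lemma 6.2 and set

$$\hat\alpha=\frac{\min\{\sigma(1-\beta),\,1-\sigma\}}{2E}.$$

For $0<\alpha\le\hat\alpha$, the pair $w+\alpha\dot w$ is positive and feasible. Its vector of products is

$$\pi=(1-\alpha)xz+\alpha\sigma\mu e+\alpha^2\dot x\dot z .\tag{6.2}$$

Let $\mu'$ be the mean of $\pi$. Both $\pi-\beta\mu'$ and $\mu'-\beta\pi$ are at least

$$\alpha\sigma(1-\beta)\mu-2\alpha^2E\mu\ \ge\ 0 .$$

Hence $w+\alpha\dot w\in\mathcal N_\beta$. In addition,

$$\mu'\le\big(1-\alpha(1-\sigma)+\alpha^2E\big)\mu\le\big(1-\tfrac12\alpha(1-\sigma)\big)\mu .\tag{6.3}$$

The minimizing step does at least as well as $\alpha=\hat\alpha$. With the constant $\bar K$ this proves (2.2). As soon as $4\beta^{-2K-2}\mu\le\mu^*$, we may use the constant $K$ instead.

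*(iii)* Use $\bar K$, and let $\bar\tau=\hat\alpha(1-\sigma)/2$. Suppose that $w=w_k\in\mathcal N_\beta$. At a node where $xz\ge\mu$, we have $\dot x/x+\dot z/z\le\sigma-1$. This inequality and Lemma 6.2 show that the step given by (1.5) satisfies

$$\frac{\tau\beta}{\Gamma(A)}\le\alpha_k\le\frac{2\tau}{1-\sigma}\le\hat\alpha .$$

Therefore $w_{k+1}\in\mathcal N_\beta$, and (6.3) gives (2.2). □

**Proof of Corollary 2.6.** Since $-\Delta_hx_0=F-f_h\in[0,2F]$, we have $g_0\le x_0\le g_1+2FT_0$. Thus $w_0\in\mathcal N_\beta$ with $\beta=g_0/(g_1+2FT_0)$, and its gap is bounded independently of $h$. By Theorem 2.5(ii), a bounded number of steps leads to a gap $\mu\le\mu^*/16$. If $\mu=0$ we are done.

Otherwise keep the target equal to $\mu$ and take steps of a fixed length $\alpha\le(1-\beta)/E$, where $E$ is computed with $\bar K$. By (6.2) with $\sigma=1$, the products remain in $[\beta\mu,\mu/\beta]$. After $j$ such steps,

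$$\|xz/\mu-1\|\le(1-\alpha)^j/\beta+E\alpha .$$

We can choose $\alpha$ and $j$, independently of $h$, so that $\|\log(xz/\mu)\|\le\delta^*/(\bar K+1)$. Lemma 6.2 then gives $\operatorname{dist}(w,w^\mu)\le\delta^*$.

Finally, apply Theorem 2.5(i) with $\mu_{k+1}=\gamma^*\mu_k$. By (3.1), the error after $k\ge1$ further steps is at most $(1+T_0)\sqrt{2\mu}\,(\gamma^*)^{k/2}$, and $\gamma^*$ depends only on $d$. □

## 7 Lower bounds

If $w'$ is obtained from $w$ by a Newton step with target $\mu^+\ge0$ and length $\alpha\in(0,1]$, then

$$\frac{x'}{x}+\frac{z'}{z}=2-\alpha+\frac{\alpha\mu^+}{xz}.\tag{7.1}$$

All three results of this section use this identity. The first shows that the linear rate cannot be made superlinear uniformly in $h$.

**Proposition 7.1** *Suppose that $\Lambda\ne\emptyset$, and let $\beta\in(0,1)$. There exist $\bar C,\bar\mu>0$ with the following property. If $w\in\mathcal N_\beta$ has gap $\mu\in[\bar Ch^2,\bar\mu]$, then every $w'\ge0$ obtained from $w$ as above satisfies $\|x'z'\|\ge c\beta\mu$. In particular, $\operatorname{gap}(w')\ge c\beta^2\mu$ if $w'\in\mathcal N_\beta$.*

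**Proof.** We work in the setting of Section 4 at a point $p_0\in\partial\Lambda$. Let $p_\pm$ be nodes nearest to $p_0\pm2r\nu$.

The function $U$ vanishes on the boundary of the set of nodes $\{|\cdot-p_-|<r\}$. By (4.1), $P_{p_-}\ge0$ on this boundary when $\eta$ is small. Lemmas 4.2 and 3.1 then give $x^s(p_-)\le4s$ for all small $s>0$.

Suppose that $x'z'\le\omega\beta\mu$, where $\omega=\omega(d)$ is small. By Lemmas 3.2 and 4.1,

$$x^*\le x'\le x^{\omega\beta\mu},\qquad \beta\mu/C\le x\le x^{\mu/\beta}\qquad\text{on }Q_{7r}.$$

Let $\xi=x'/x$. Then $\xi(p_-)\le4C\omega<\frac12$. On the other hand, $\xi(p_+)\ge\frac12$ by (4.1), because $U(p_+)\ge r^2/2$. Hence there are neighbors $p,\tilde p\in Q_{3r}$ with $\xi(p)<\frac12\le\xi(\tilde p)$.

By (7.1), $z'/z\ge\frac12$ at $p$. Since $x'z'\le\omega xz$, it follows that $\xi(p)\le2\omega$. Every feasible point satisfies $\Delta_hx\le2$ on $Q_{3r}$, so its value at a node is at most $2d$ times its value at a neighbor, plus $2h^2$. Applying this to $x'$ and then to $x$ gives

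$$\tfrac12x(\tilde p)\le x'(\tilde p)\le4d\omega\,x(p)+2h^2\le8d^2\omega\,x(\tilde p)+(8d\omega+2)h^2 .$$

For $\omega\le1/(32d^2)$ we obtain $\beta\mu/C\le x(\tilde p)\le12h^2$. This is impossible if $\bar C$ is large. □

Call a sequence *admissible* if it lies in $\mathcal N_\beta$, has nonincreasing gaps, and is generated by (1.3)–(1.4) with $0\le\mu_{k+1}\le\operatorname{gap}(w_k)$ and $\alpha_k\in(0,1]$. By (7.1), such a sequence satisfies

$$z_{k+1}\le(3/\beta)\,z_k.\tag{7.2}$$

The next result shows that (2.2) can fail without Assumption 2.3.

**Proposition 7.2** *There is a planar problem with polynomial data, satisfying Assumptions 2.1 and 2.2, and there are constants $A>a>0$ with the following property. For fixed $\beta$ and $h\to0$, every admissible sequence needs $\Omega(\log(1/h))$ steps to go from a gap equal to $Ah^3/\beta$ to a gap at most $\beta ah^3$.*

**Proof.** Let $\Omega$ be the disc $\{|p|<4\}$, let $1/h$ be a large integer, and let $p_0=(2,0)$. Put

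$$u(p)=|p-p_0|^2\,(|p|^2-1)^2,\qquad \varphi(p)=u(p)+h^2(3-2e_1^\top p).$$

Take $f=\Delta u$, $g=u$, $f_h=\Delta_h\varphi$ and $g_h=\varphi$. The contact set consists of the unit circle and $p_0$, and $f$ is positive there. Feasibility means that $w\ge0$ and $x=\varphi+M^{-1}z$.

We have $\varphi(p_0)=-h^2$, while $\varphi$ is comparable to $u+h^2$ at every other node. Lemma 3.1 gives $\varphi\le x^*\le\varphi+h^2$, so Assumption 2.1 holds.

We use the standard estimates for the Green function $\mathcal G=h^{-2}M^{-1}$ of a disc [11, Sections 1.6–1.7]:

$$0\le\mathcal G(p,p')\le C\log\frac{20}{h+|p-p'|},\qquad \mathcal G(p,p')\ge c\ \text{ if }|p|,|p'|\le3 .$$

First let $\mu=Ah^3$ with $Ah\le1$, and let $m=h^2\sum_{|p|\le3}z^\mu(p)$. Note that $z^\mu\le\mu$ where $|p|>3$. Let $S$ be the set of nodes within distance $h$ of the unit circle. It has about $1/h$ elements, and a disc of radius $s\ge h$ contains $O(s/h)$ of them. The mean of $\mathcal G(\cdot,p')$ over $S$ is therefore bounded, and the mean of $x^\mu$ over $S$ is at most $C(h^2+m)$. Jensen's inequality for $z^\mu=\mu/x^\mu$ gives

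$$m\ge\frac{cAh^4}{h^2+m}.$$

For a fixed large $A$ we conclude that $x^\mu(p_0)\ge cm-h^2\ge h^2$.

Now let $0<\mu\le ah^3$. Define $z'=\mu/\varphi$ away from $p_0$, $z'(p_0)=\zeta$, and $x'=\varphi+M^{-1}z'$. The nodes other than $p_0$ contribute at most

$$C\mu\big(1/h+\log^2(1/h)\big)\le h^2/2$$

to $(M^{-1}z')(p_0)$, if $a$ is small. Choose $\zeta$ so that $x'(p_0)=\mu h^{-1/2}$. Then $\zeta\ge c/\log(1/h)\ge h^{1/2}$, and so $x'z'\ge\mu$ at every node. Lemma 3.2 gives $x^\mu(p_0)\le\mu h^{-1/2}$.

By Lemma 3.2 again, a point of $\mathcal N_\beta$ with gap $Ah^3/\beta$ has $z(p_0)\le Ah/\beta^2$. A point with gap at most $\beta ah^3$ has $z(p_0)\ge\beta^2h^{1/2}$; for zero gap, let $\mu\to0$ above. The conclusion follows from (7.2). □

The last result shows that the maximum principle alone does not explain Theorem 2.5. For linear programs, a lower bound with the same exponent is due to Todd and Ye [14].

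**Proposition 7.3** *For every integer $m\ge1$ there is a problem (1.1), with a symmetric positive definite M-matrix of order $1+m+m^3$, on which every admissible sequence needs at least $\beta^2m/32$ steps to reduce the gap from $1$ to $\beta^2/256$ or less.*

**Proof.** In this proof, subscripts denote components. Let

$$z_0=x_0-\sum_{i\ge1}b_ix_i,\qquad z_i=x_i-b_ix_0+q_i\quad(i\ge1).$$

Take $b_i=\frac12m^{-1/2}$ and $q_i=i-1$ for $i\le m$. Take $b_i=\frac12m^{-3/2}$ and $q_i=0$ for the other $m^3$ indices. Since $\sum b_i^2=\frac12$, the matrix has the required properties.

Let $w\in\mathcal N_\beta$ have gap $\mu$, and put $s=b_1x_0$. For $i>m$ we have $x_i\ge z_i$, so $x_i\ge\sqrt{\beta\mu}$. For all $i\ge1$ we have $x_i-b_ix_0\le\min\{x_i,z_i\}\le\sqrt{\mu/\beta}$. Also $0\le z_0\le\sqrt{\mu/\beta}$. Inserting these bounds in the equation for $z_0$ gives

$$\tfrac14m\sqrt{\beta\mu}\le s\le2m\sqrt{\mu/\beta}.$$

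Thus $\min\{s,m\}$ must decrease by at least $m\sqrt\beta/8$ in total.

At a given iterate, choose $i\in\{1,\dots,m\}$ with $q_i\le\min\{s,m\}\le q_i+1$. Then $z_i\le x_i$, so $z_i\le\beta^{-1/2}$. By (7.2), the next value of $s$ is at least $q_i-3\beta^{-3/2}$. Each step therefore lowers $\min\{s,m\}$ by at most $4\beta^{-3/2}$. □

## 8 Conclusion

For obstacle problems satisfying Assumptions 2.1–2.3, the standard primal-dual iteration follows the central trajectory at a linear rate that does not deteriorate under grid refinement. The regularity of the free boundary takes over the role that strict complementarity has in [2]. Within a fixed neighborhood, the rate cannot be superlinear uniformly in the mesh, and it can be lost at singular points.

Several questions remain. The constants are not explicit. Theorem 2.5 allows $\tau_k$ close to one only for a start near the trajectory, and we do not know whether rule (1.5) alone gives a uniform rate from a distant start for such $\tau_k$. The proof uses the translation invariance of the grid and the maximum principle, so it does not cover unstructured meshes, elastic contact or state constraints in optimal control.

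## A Appendix

**Proof of Lemma 3.3.** We use the reflection argument of Brandt [4]. Assume that $p=0$ and $p'=he_1$. For large $\kappa$, there is an odd multiple $\rho\ge3h/2$ of $h/2$ between $R/(16\sqrt d)$ and $R/(8\sqrt d)$. Let $a'$ be the maximum of $|\varphi|$ over the nodes within distance $R/4$ of the origin.

Write nodes as $(h/2+t,\,y)$ with $y\in h\mathbb Z^{d-1}$, and define

$$\psi(t,y)=\varphi(h/2+t,y)-\varphi(h/2-t,y),$$

$$\Psi(t,y)=\frac{2a'}{\rho^2}\big(t^2+|y|^2\big)+\Big(\frac{2da'}{\rho^2}+b\Big)\Big(t(\rho-t)+\frac{h^2}4\Big).$$

Let $G=\{0<t<\rho,\ \|y\|<\rho\}$ and $\chi=\Psi\pm\psi$. Since $-\Delta_h\Psi=2b$, we have $-\Delta_h\chi\ge0$ on $G$. On the part of the boundary where $t>0$, we have $\Psi\ge2a'$, so $\chi\ge0$. On the remaining part, $\chi(-h/2,y)\ge-\chi(h/2,y)$.

Suppose that $\chi$ has a negative minimum over $G$, and take a minimizing node with the largest $t$. No neighbor has a smaller value, and one has a larger value. This contradicts $-\Delta_h\chi\ge0$. Therefore

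$$|\varphi(he_1)-\varphi(0)|\le\Psi(h/2,0)\le Ch\,(a'/R+bR),$$

which proves the first assertion.

Now let $\varphi\ge0$. Let $\tilde\varphi$ be discrete harmonic at the nodes of $\{|\cdot|<R/2\}$ and equal to $\varphi$ on the boundary of this set. Lemma 3.1 gives $\tilde\varphi\ge0$ and $|\varphi-\tilde\varphi|\le CbR^2$. By the discrete Harnack inequality [11, Theorem 1.7.2], a nonnegative harmonic function on a lattice ball is at most $C$ times its central value on the concentric ball of half the radius. Hence $a'\le C(\varphi(0)+bR^2)$, and the second assertion follows. □
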